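# Exact minimal entropy production under constraints on rate matrix dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multipartite process, limits on which subsystems each rate matrix may depend on force entropy to be produced. I determine the least amount, for every dependency graph and every joint distribution of initial and final states. The answer is a finite-dimensional minimum of conditional entropies. It bounds every process, and it is attained in a quasistatic limit once the subsystems have enough spare states. The same theorem gives all attainable values of the local entropy productions, and the minimal entropy production rate. The minimum is a function of Shannon entropies of the initial and final states if and only if the graph contains no fork. At a fork, the cost of correlating two observers of a common source is exactly Wyner's common information, which can exceed every bound built from those entropies by an arbitrarily large amount.

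---

*Introduction.—* A finite system under unrestricted control can be driven between any two distributions with vanishing entropy production (EP). This fails when the system consists of subsystems, each able to respond to only some of the others. The unavoidable EP is known as Landauer loss. For subsystems that do not interact at all, it is at least the correlation that they lose [1, 2].

Wolpert [3] took up the problem for interacting subsystems that evolve at the same time. His main result splits the EP rate of two nested self-contained sets of subsystems into non-negative terms. One of these generalizes the learning rate [4] and the information flow [5], and so gives a lower bound on the Landauer loss rate. Later work gave bounds that need only entropies of the initial and final distributions [6–8].

These bounds are known to be attainable in special cases, such as the reset of non-interacting parts [9]. There are also sharp results for a single synchronous update with a product kernel [10], and related results for fixed update schedules [11, 12]. To my knowledge, the minimum has not been determined for general co-evolving subsystems. Such subsystems may signal to one another throughout the process, and may use randomness that is absent from both the initial and the final state.

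Here I determine that minimum. Theorem 1 describes all the entropy flows with which a given transformation can be carried out. Its lower bound holds in the model of [3] on any state space. Its matching construction uses finitely many spare states, unoccupied at the start and, in the limit, at the end. Theorem 2 identifies the graphs on which the minimum has a closed entropic form. On every other graph, no bound made from entropies of initial and final states comes within a constant of it, additive or multiplicative.

The ingredients have earlier sources. The lower bound uses the second law conditioned on the path of a driving system [11, 13]. The construction uses Bennett's uncomputation [14], quasistatic erasure with side information [15], and hidden states [16]. The reduction to finite alphabets adapts an argument for Bell networks [17].

*Communities, blocks and tasks.—* Let $\mathcal N$ be a finite set of subsystems, with finite state spaces $\mathcal X_i$ and joint space $\mathcal X$. Each subsystem $i$ has a fixed set of **leaders** $r(i)\ni i$. A **process** on $[0,\tau]$ consists of an initial distribution and rates $K^x_y(i;t)$ for jumps $x\to y$ that change only subsystem $i$. These rates may depend on $x$ only through $x_{r(i)}$. I write $K(A;t)=\sum_{i\in A}K(i;t)$.

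Rates are bounded and piecewise continuous in $t$. A rate and its reverse vanish together, and the logarithm of their ratio is bounded. The entropy flow out of a set $A$ of subsystems is

$$
Q^A=\int_0^\tau dt\sum_{i\in A}\sum_{x\ne y}K^x_y(i;t)\,p_x(t)\ln\frac{K^x_y(i;t)}{K^y_x(i;t)} .\tag{1}
$$

Let $X$ and $X'$ be the initial and final states. Following [3], a **community** is a set $\omega$ that contains the leaders of all its members. Its local EP is

$$
\sigma^\omega=S(X'_\omega)-S(X_\omega)+Q^\omega ,\tag{2}
$$

where $S$ is Shannon entropy in nats. The global EP is $\sigma=\sigma^{\mathcal N}$.

Write $d^A/dt$ for the time derivative computed with $K(A;t)$ in place of the full rate matrix. The main result of [3] is that, for communities $\omega'\subset\omega$,

$$
\dot\sigma^{\omega}=\dot\sigma^{\omega'}+\dot\sigma_{K(\omega\setminus\omega');\omega}+\frac{d^{\omega'}}{dt}S(X_\omega|X_{\omega'}).\tag{3}
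$$

The middle term is the EP rate of $\omega$ under $K(\omega\setminus\omega';t)$. All three terms are non-negative, so $\dot\sigma\ge d^{\omega}S(X|X_\omega)/dt$ for every community $\omega$.

Say that $j$ is **upstream** of $i$ if there is a chain $j=j_0,\dots,j_l=i$ with $j_{s-1}\in r(j_s)$. A **block** is a maximal set of subsystems that are all upstream of one another. For a block $C$, let $\bar C$ be the set of subsystems upstream of its members, and put $a(C)=\bar C\setminus C$. Both sets are communities, and every community is a union of blocks. I order the $m$ blocks so that those in $a(C)$ precede $C$. Sums over $C$ always run over blocks.

A **task** is a joint distribution $P$ of $(X,X')$, that is, an initial distribution together with a stochastic map. A vector $(Q^C)_C$ is **attainable** for $P$ if there are fixed finite sets $\mathcal Z_i\supseteq\mathcal X_i$ and a sequence of processes on $\mathcal Z=\prod_i\mathcal Z_i$ whose tasks converge to $P$ and whose flows converge to $(Q^C)_C$. In particular, the flows of any process that performs $P$ exactly are attainable. The task is **feasible** if some vector is attainable.

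*Minimal EP from independent seeds.—* Give each block a random **seed** $U_C$. The seeds are independent of one another and of $X$. Put $W_C=(X_C,U_C)$, and let $W_A$ collect these pairs over the blocks in $A$. A **realization** $\mathcal R$ of $P$ is a choice of seeds and of maps $f_C$ such that setting

$$
X'_C=f_C(W_{\bar C})\tag{4}
$$

gives $(X,X')$ the distribution $P$. Define

$$
q_C(\mathcal R)=S(X_C|X_{a(C)})-S(X'_C|W_{a(C)}).\tag{5}
$$

No rates or times enter this definition.

**Theorem 1.** *For any leader sets and any task $P$, a vector $(Q^C)_C$ is attainable if and only if some realization $\mathcal R$ of $P$ satisfies*

$$
Q^C\ge q_C(\mathcal R)\quad\text{for every block } C.\tag{6}
$$

*It suffices to let $U_C$ take $n_C$ values, where $n_C=m+|\mathcal X|^2\prod_{D\subseteq a(C)}n_D$ and the product is over blocks. In particular, the minimal EP of a feasible task is*

$$
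\Lambda(P)=S(X')-S(X)+\min_{\mathcal R}\sum_C\Big[S(X_C|X_{a(C)})-S(X'_C|W_{a(C)})\Big].\tag{7}
$$

Appendices A–C contain the proof. If only the initial and final distributions are prescribed, the minimal EP follows by minimizing (7) over their feasible couplings.

Since (7) is attained, it dominates every lower bound on EP that is a continuous function of the task, holds on all finite state spaces, and is unaffected by adding unoccupied states. For multipartite processes, this covers all bounds given by changes in entropies of communities, such as those in [6, 7]. Eq. (7) also shows that the minimal EP depends on the leader sets only through their communities.

Theorem 1 has a form parallel to (3). Take finite seeds, put $s_C=Q^C-q_C(\mathcal R)\geq 0$, and let $\omega'\subset\omega$ be communities. Let $e(C)$ be the union of $\omega'$ with the blocks of $\omega$ that precede $C$. Appendix D shows that

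$$
\begin{aligned}
\sigma^\omega={}&\sigma^{\omega'}+\sum_{C\subseteq\omega\setminus\omega'}s_C+I(W_{\omega'};X'_\omega\,|\,X'_{\omega'})\\
&+\sum_{C\subseteq\omega\setminus\omega'}I\big(W_C;W_{e(C)},X'_\omega\,\big|\,W_{a(C)},X'_C\big).
\end{aligned}\tag{8}
$$

As in (3), every term is non-negative. Here, however, the remainders $s_C$ are exactly the avoidable part of the EP. For any realization they can be given arbitrary non-negative values, including all zero.

*Closed forms and the minimal EP rate.—* The results of this section are proved in Appendices E–G. First, every feasible task obeys

$$
\Lambda(P)\ge\Lambda_0(P):=S(X')-S(X)+\sum_C\Big[S(X_C|X_{a(C)})-S(X'_C|X_{a(C)},X'_{a(C)})\Big].\tag{9}
$$

Equality holds whenever there are stochastic kernels $T_C$ such that, for all $x$ of positive probability,

$$
P(x'|x)=\prod_C T_C(x'_C|x_{\bar C},x'_{a(C)}).\tag{10}
$$

This covers every feasible deterministic map. The expression $\Lambda_0$ resembles the one-step bound of [10], with the direct parents replaced by the initial and final states of everything upstream.

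Next, for a distribution $p$ of $X$ define

$$
F(p)=\sum_C S(X_C|X_{a(C)})-S(X).\tag{11}
$$

Every process taking $p$ to $p'$ has $\sigma\ge F(p)-F(p')$. If $F(p')=0$, the minimal EP is exactly $F(p)$. So $F(p)$ is the Landauer loss of erasure on an arbitrary graph.

For the rate, let $p$ have full support, and let $P_\delta$ be the task performed by running an allowed rate matrix $K$ from $p$ for a time $\delta$. Then

$$
\lim_{\delta\to0}\frac{\Lambda(P_\delta)}{\delta}=\sum_C\frac{d^C}{dt}S(X|X_{\bar C}).\tag{12}
$$

This is the least EP rate at which the short-time transition probabilities of $K$ can be reproduced. It is at least as large as the bound obtained from (3) for any community or nested chain of communities.

The EP rate of $K$ itself also obeys Horowitz's bound $\dot\sigma\ge\sum_i d^iS(X|X_{r(i)})/dt$ [5]. That bound can exceed (12), as can the bound in [3] that uses communities of a counterfactual rate matrix. Eq. (12) shows that any such excess can be removed, under the same constraints, by a different implementation with spare states.

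It remains to ask when the seeds matter. A **fork** consists of blocks $A,B,C$ with $A\subseteq a(B)\cap a(C)$, where neither of $B,C$ is upstream of the other. Wyner's common information [18] of two variables is

$$
J(Y_1;Y_2)=\min_V I(Y_1,Y_2;V),\tag{13}
$$

where $V$ ranges over finite variables that make $Y_1$ and $Y_2$ conditionally independent.

**Theorem 2.**

*(a) If there is no fork, then $\Lambda(P)=\Lambda_0(P)$ for every feasible task.*

*(b) Let $A,B,C$ be a fork, and let $b\in B$, $c\in C$. Suppose that $X$ is deterministic, and that so are all final states other than $X'_b$ and $X'_c$. Then the task is feasible and $\Lambda(P)=J(X'_b;X'_c)$.*

*(c) If there is a fork, then for every $n\ge2$ there are two feasible tasks that assign the same entropy to every subset of the variables $X_i,X'_i$. One has $\Lambda=\ln(2^n-1)$ and the other has $\Lambda<\ln2$.*

Thus the minimal EP is a function of those entropies exactly when there is no fork. On a graph with a fork, any generally valid bound that is a continuous function of them gives less than one bit for the first task in (c). The true minimum is almost $n$ bits.

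*Example.—* Consider the four subsystems of [3]. Subsystem 3 is autonomous, subsystems 2 and 4 observe it, and subsystem 1 observes subsystem 2. Each subsystem is a block. By (12), the minimal EP rate is

$$
\frac{d^{1}}{dt}S(X|X_{1,2,3})+\frac{d^{2}}{dt}S(X|X_{2,3})+\frac{d^{3}}{dt}S(X|X_3)+\frac{d^{4}}{dt}S(X|X_{3,4}).
$$

By (11), the minimal EP of erasing all four subsystems is $I(X_{1,2};X_4|X_3)$.

Subsystems 3, 2 and 4 form a fork. Let all four subsystems be bits that start at 0. Require 1 and 3 to end at 0. Require 2 and 4 to end as unbiased bits that disagree with probability $2\epsilon(1-\epsilon)$, where $0\le\epsilon\le1/2$. Wyner evaluated $J$ for this pair [18], and with his value Theorem 2(b) gives

$$
\Lambda=\ln2+h\big(2\epsilon(1-\epsilon)\big)-2h(\epsilon),\tag{14}
$$

where $h$ is the binary entropy.

No spare states are needed here. Quasistatically randomize bit 3, let bits 2 and 4 copy it with independent error probabilities $\epsilon$, and then reset bit 3. By Lemma 2 below, the EP tends to (14).

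For this task the drop in $I(X_{1,2};X_4|X_3)$, the bound considered in [7], is not positive. The bound $\Lambda_0$ equals $I(X'_2;X'_4)$. At $\epsilon=0.1$ one finds $\Lambda_0\approx0.222$ and $\Lambda\approx0.514$. When the correlation coefficient $\varrho=(1-2\epsilon)^2$ is small, $\Lambda_0\sim\varrho^2/2$ while $\Lambda\sim\varrho$.

*Discussion.—* In the optimal protocols only one subsystem moves at a time, with rates in detailed balance while its leaders are held still. Given spare states, therefore, simultaneous evolution never lowers the minimal EP.

Spare states cannot always be dispensed with. Appendix F gives a task on a ring of three bits with $\Lambda=0$ whose EP stays bounded away from zero if no states are added. I have not determined the minimum for a prescribed number of spare states, or for a prescribed bound on the number of jumps. Eq. (7) is a lower bound for both problems.

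## Appendix A: Proof of Eq. (6) for a single process

I use the second law for a finite continuous-time Markov chain: for any initial distribution and time-dependent rates, the change in entropy plus the entropy flow is non-negative [19]. In this appendix seeds may take infinitely many values. Then $S(X'_C|W_{a(C)})$ means the average entropy of the conditional distribution.

Choose $\gamma$ larger than every escape rate of the process. Let $U_C$ be a Poisson process of rate $\gamma$ on $[0,\tau]$, with an independent uniform mark on each point. Suppose that the state is $x$ when a point of $U_C$ occurs at time $t$. Use its mark to move to $y\ne x$ with probability $K^x_y(C;t)/\gamma$, and otherwise stay at $x$. This is the standard uniformization of the process.

The update rule for $C$ needs to read only $x_{\bar C}$. The path of any community $\omega$ is therefore a measurable function of $W_\omega$. In particular (4) holds, so we have a realization.

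Fix $C$, write $a=a(C)$, and condition on $W_a=w=(x_a,u_a)$. This fixes the path of $a$, which almost surely has finitely many jumps. Because the seeds are independent of each other and of $X$, the initial state $X_C$ has distribution $p(\cdot|x_a)$, and $U_C$ is still an independent marked Poisson process. So $C$ evolves as a Markov chain on $\mathcal X_C$, whose rates are those of $K(C;t)$ along the fixed path. The second law bounds the entropy flow of this chain:

$$
Q^C(w)\ge S(X_C|X_a=x_a)-S(X'_C|W_a=w).\tag{A1}
$$

Here $Q^C(w)$ is the conditional expectation of the sum of the log rate ratios over the jumps of $C$. Each jump changes one subsystem $i$, so its ratio is that of $K(i;t)$. The sum is integrable, being bounded by a constant times the number of Poisson points. Hence the average of $Q^C(w)$ over $w$ is the flow (1). Averaging (A1) gives (6). ∎

## Appendix B: Finite seeds and limits of processes

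**Lemma 1.** *Every realization can be replaced by one with the same task and the same values $q_C$, in which each $U_C$ takes at most $n_C$ values.*

*Proof.* Treat the blocks in order. Suppose that the seeds preceding $D$ have already been reduced. To each value $u$ of $U_D$ attach a vector $v(u)$ with two kinds of coordinates:

1. the probabilities of all values of $(X,X',U_{a(D)})$ when $U_D=u$;
2. for each block $C$ with $D\subseteq a(C)$, the entropy $S(X'_C|W_{a(C)})$ computed with $U_D$ fixed at $u$.

The map $v$ is bounded and measurable, and has at most $n_D-1$ coordinates. It does not depend on the distribution of $U_D$.

The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. By Carathéodory's theorem, some distribution on at most $n_D$ values of $u$ gives $v$ the same mean. Use it as the new distribution of $U_D$.

Coordinates of the first kind preserve $P$ and $q_D$. Those of the second kind preserve $q_C$ whenever $D\subseteq a(C)$. The remaining $q_C$ do not involve $U_D$. No other seed has changed, so the induction continues. ∎

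Now let processes on $\mathcal Z$ have tasks $P_k\to P$ and flows $Q_k^C\to Q^C$. By Appendix A and Lemma 1, there are realizations $\mathcal R_k$ of $P_k$, with seeds in fixed finite sets, such that $Q^C_k\ge q_C(\mathcal R_k)$.

Pass to a subsequence along which the maps $f_C$ do not change and the seed distributions converge. The limit is a realization of $P$ on $\mathcal Z$, and it satisfies (6) by continuity of entropy. The task $P$ is supported on $\mathcal X\times\mathcal X$. So restricting the maps to $\mathcal X$, and redefining them on arguments of probability zero, gives a realization on $\mathcal X$. Lemma 1 then reduces its seeds to the stated sizes.

This proves the necessity of (6). The same compactness argument shows that the minimum in (7) exists.

## Appendix C: Proof that Eq. (6) is sufficient

Let each subsystem own a main register with values in $\mathcal X_i$, and finitely many finite work registers. Each register has a designated blank value. Take $\mathcal Z_i$ to be the joint state space of these registers, and identify $\mathcal X_i$ with the states whose work registers are blank.

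A **redraw** replaces the content of a register $R$ by a fresh sample from a kernel $\kappa(\cdot|V)$, where the control $V$ is a list of other registers. Its **ideal flow** is $S(R|V)$ before the redraw minus $S(R|V)$ after it. The redraw is **direct** if every register in $V$ belongs to a leader of the owner of $R$.

**Lemma 2.** *Fix an initial distribution and a finite sequence of direct redraws. There are processes whose transition matrices converge to that of the sequence, and in which the flow of each subsystem converges to the sum of the ideal flows of its redraws.*

*Proof.* Consider first one redraw. Freeze all registers except $R$, and fix a value $v$ of the control. Let $\alpha$ be the distribution of $R$ given $v$, chosen arbitrarily if $v$ has probability zero, and let $\beta=\kappa(\cdot|v)$. Let $\alpha^\eta$ and $\beta^\eta$ be their mixtures with the uniform distribution, which gets weight $\eta>0$. Put

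$$
\pi_k=(1-k/n)\,\alpha^\eta+(k/n)\,\beta^\eta,\qquad k=0,\dots,n.
$$

In stage $k$, of duration $\theta$, let $R$ jump to each other value $z$ at rate $\pi_k(z)$. These rates respect the leader sets.

The conditional distribution $\mu$ of $R$ obeys $\dot\mu=\pi_k-\mu$, and the entropy flow rate is $\sum_z\dot\mu(z)\ln\pi_k(z)$. As $\theta\to\infty$, the final value of $R$ becomes a fresh sample from $\beta^\eta$, and the flow tends to

$$
\sum_z\big(\alpha^\eta(z)-\alpha(z)\big)\ln\alpha^\eta(z)+\sum_{k=1}^n\sum_z\big(\pi_k(z)-\pi_{k-1}(z)\big)\ln\pi_k(z).
$$

The first term is $O(\eta\ln(1/\eta))$. The second is a Riemann sum that tends to $S(\alpha^\eta)-S(\beta^\eta)$ as $n\to\infty$. Average over $v$, and choose first $\eta$, then $n$, then $\theta$. This approximates both the transition matrix and the ideal flow to any accuracy $\varepsilon$.

For a sequence of redraws, approximate each one to accuracy $\varepsilon$, adapting it to the distribution actually produced by the preceding steps. As $\varepsilon\to0$ these distributions converge to the ideal ones. Ideal flows are continuous in the distribution, so the flows converge too. Rescaling the rates fits each process into $[0,\tau]$ without changing its task or flows. ∎

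Lemma 2 extends to controls owned by any upstream subsystem. To see this, copy each such control along a chain of leaders into blank work registers, ending at the owner of $R$. Perform the redraw using the last copies. Then blank the copies in reverse order, each under the control of the register it was copied from.

All these steps are direct redraws. Each copying or blanking step has ideal flow zero, because the register concerned is a function of its control both before and after. The main redraw has the same ideal flow as if it read $V$ itself. So every member of $C$ may use any registers in $\bar C$ as controls.

Now fix a realization with finite seeds, and write $a=a(C)$. Since $X'_C$ is a function of $(W_C,W_a)$,

$$
S(W_C|W_a,X'_C)=S(W_C|W_a)-S(X'_C|W_a)=S(U_C)+q_C .\tag{C1}
$$

The second equality uses $S(W_C|W_a)=S(X_C|X_a)+S(U_C)$. Perform the following redraws.

1. In each block $C$, one member draws $U_C$ into a blank register. The ideal flow is $-S(U_C)$.
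2. Each member $i$ of $C$ writes its component $X'_i$ of $f_C(W_{\bar C})$ into a blank register. The ideal flow is zero.
3. Take the blocks in *reverse* order. In block $C$, blank the registers holding $W_C$ one at a time. As control use $W_a$, $X'_C$, and the other registers of $W_C$ not yet blanked. The reverse order ensures that $W_a$ is still intact. By the chain rule, the ideal flows sum to $S(W_C|W_a,X'_C)$.
4. Each subsystem copies $X'_i$ into its main register, which is now blank. It then blanks the work copy under the control of the main register. The ideal flow is zero.

The sequence performs $P$ and leaves every work register blank. By (C1), the total ideal flow of block $C$ is $q_C$. So $(q_C)_C$ is attainable.

To add an excess $s_C\ge0$, give one member of $C$ a further blank register with more than $e^{s_C}$ values. Before step 1, let it jump between all its values at equal rates until its entropy is $s_C$. This generates no flow. Then blank it by a redraw with no control, whose ideal flow is $s_C$.

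This proves sufficiency. Eq. (7) follows by summing (6) over blocks and using (2), which completes the proof of Theorem 1. ∎

## Appendix D: Proof of Eq. (8)

For a community $\omega$, the final state $X'_\omega$ is a function of $W_\omega$. Therefore

$$
S(W_\omega|X'_\omega)=S(X_\omega)+\sum_{C\subseteq\omega}S(U_C)-S(X'_\omega).
$$

Together with (2) and (C1), this gives

$$
\sigma^\omega=\sum_{C\subseteq\omega}\big[s_C+S(W_C|W_{a(C)},X'_C)\big]-S(W_\omega|X'_\omega).
$$

Subtract the same equation for $\omega'$, and insert the chain rule

$$
S(W_\omega|X'_\omega)=S(W_{\omega'}|X'_\omega)+\sum_{C\subseteq\omega\setminus\omega'}S(W_C|W_{e(C)},X'_\omega).
$$

Since $a(C)\subseteq e(C)$, the resulting differences of conditional entropies are the mutual informations in (8). ∎

## Appendix E: Proof of the closed forms

Write $a=a(C)$. In any realization $(X_a,X'_a)$ is a function of $W_a$. Hence $S(X'_C|W_a)\le S(X'_C|X_a,X'_a)$, which proves (9).

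Suppose that (10) holds. Let $U_C$ be a table of independent samples from $T_C$, one for each value of its conditioning variables. Let $X'_C$ be the entry indexed by $(X_{\bar C},X'_a)$. This is a realization of $P$. Given $W_a$, the distribution of $X'_C$ is

$$
\sum_{x_C}p(x_C|X_a)\,T_C(\cdot\,|x_C,X_a,X'_a),
$$

which depends only on $(X_a,X'_a)$. So (9) is an equality.

For a feasible deterministic map, take a realization with finite seeds and fix the seeds at values of positive probability. Then $X'_C$ is a function of $X_{\bar C}$ on the support of $p$, so (10) holds.

Finally, $S(X'_C|X_a,X'_a)\le S(X'_C|X'_a)$ gives $\Lambda_0\ge F(p)-F(p')$. The quantity $F(p')$ is the relative entropy of $p'$ with respect to the distribution $\prod_Cp'(x_C|x_{a(C)})$. If it vanishes, then the product task $p\otimes p'$ satisfies (10), and for that task $\Lambda=\Lambda_0=F(p)$. ∎

## Appendix F: Proof of Eq. (12) and comparison of EP rates

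Fix $C$ and write $a=a(C)$. Let $\mu_{x_a}$ be the result of evolving $p(\cdot|x_a)$ for time $\delta$ under $K(C)$, with $a$ frozen at $x_a$. Since $p$ has full support and $K(C)$ leaves $S(X_a)$ unchanged,

$$
\sum_{x_a}p_{x_a}S(\mu_{x_a})=S(X_C|X_a)+\delta\,\frac{d^C}{dt}S(X_{\bar C})+O(\delta^2).\tag{F1}
$$

Take the realization of Appendix A. If the seeds of $a$ have no points in $[0,\delta]$, then the distribution of $X'_C$ given $W_a$ is $\mu_{X_a}$. The opposite event has probability $O(\delta)$ and is independent of $X$. On it, the conditional distribution differs from $\mu_{X_a}$ by $O(\delta)$, since both lie within $O(\delta)$ of $p(\cdot|X_a)$.

Entropy is Lipschitz near a distribution of full support. Hence both $S(X'_C|W_a)$ and $S(X'_C|X_a)$ equal (F1) up to $O(\delta^2)$. Every realization of $P_\delta$ has $S(X'_C|W_a)\le S(X'_C|X_a)$, so this realization is optimal up to $O(\delta^2)$. Inserting $S(X')-S(X)=\delta\sum_Cd^CS(X)/dt+O(\delta^2)$ into (7) proves (12). ∎

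For the comparisons, let $r(i)\subseteq A\subseteq B$. Direct differentiation gives

$$
\frac{d^i}{dt}S(X_B|X_A)=\sum_{x_A\ne y_A}K^{x_A}_{y_A}(i)\,p_{x_A}\,D\big(p_{\cdot|x_A}\,\|\,p_{\cdot|y_A}\big)\ge0,\tag{F2}
$$

where $D$ is relative entropy and the conditional distributions are those of $X_{B\setminus A}$. It follows that $d^iS(X|X_A)/dt$ is non-negative and does not increase as $A$ grows.

Iterating (3) along a chain of communities that ends at $\mathcal N$, and keeping the derivative terms, gives the bound $\sum_Cd^CS(X|X_{\omega(C)})/dt$. Here $\omega(C)$ is the smallest member of the chain containing $C$. Since $\bar C\subseteq\omega(C)$, this is at most (12).

Horowitz's bound follows by subtracting $d^iS(X|X_{r(i)})/dt$ from the contribution of $K(i)$ to $\dot\sigma$. What remains is the EP rate of $K(i)$ acting on the marginal of $r(i)$, which is non-negative.

Now take three bits on a ring, with $r(i)=\{i-1,i\}$ modulo 3. There is one block, so every task is feasible and has $\Lambda=0$. Start from

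$$
p_x=\tfrac18\big(1+\lambda(-1)^{x_1+x_2+x_3}\big),\qquad 0<\lambda<1.
$$

With $A=r(i)$ and $B=\mathcal N$, each relative entropy in (F2) associated with a flip of bit $i$ equals $\lambda\ln[(1+\lambda)/(1-\lambda)]$. By continuity, all of them exceed some $\kappa>0$ on an $\ell^1$ ball of some radius $\rho>0$ around $p$.

Inside this ball, Horowitz's bound shows that $\dot\sigma$ is at least $\kappa$ times the mean jump rate, and hence at least $\kappa\|\dot p\|_1/2$. Any process on these eight states that starts at $p$ and leaves the ball therefore has $\sigma\ge\kappa\rho/2$, however slowly it runs.

## Appendix G: Proof of Theorem 2

(a) Take a realization and a block $C$. Let $E$ be the union of the blocks that precede $C$ and lie outside $a(C)$. If $D\subseteq E$ is a block, then neither of $C,D$ is upstream of the other. A block in $\bar C\cap\bar D$ would complete a fork, so $\bar C\cap\bar D$ is empty.

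Given $X$, the variables $X'_{\bar C}$ and $X'_E$ therefore depend on disjoint sets of seeds, and are independent. Also, the distribution of $X'_{\bar C}$ given $X$ depends only on $X_{\bar C}$. Thus

$$
P(x'_C|x,x'_{a(C)},x'_E)=P(x'_C|x_{\bar C},x'_{a(C)}).
$$

The chain rule gives (10), and Appendix E gives $\Lambda=\Lambda_0$.

(b) For a realization with finite seeds, the expression minimized in (7), including the entropy change, reduces to

$$
S(X'_b,X'_c)-S(X'_b|U_{a(B)})-S(X'_c|U_{a(C)}).\tag{G1}
$$

Let $V$ collect the seeds in $\bar B\cap\bar C=a(B)\cap a(C)$. Given $V$, the variables $X'_b$ and $X'_c$ depend on disjoint sets of seeds, so they are independent. Conditioning reduces entropy, so (G1) is at least

$$
S(X'_b,X'_c)-S(X'_b|V)-S(X'_c|V)=I(X'_b,X'_c;V)\ge J(X'_b;X'_c).
$$

Conversely, take a minimizer $V$ in (13) as the seed of $A$. Let $B$ and $C$ use their own seeds to sample $X'_b$ and $X'_c$ given $V$, and make all other seeds constant. This is a realization, and for it (G1) equals $J$.

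(c) Both tasks are of the type in (b). In the first, $(X'_b,X'_c)$ is uniform on the pairs $(y,z)\in\mathbb F_2^n\times\mathbb F_2^n$ with $y\cdot z=1$. There are $(2^n-1)2^{n-1}$ such pairs, and each marginal is uniform on the nonzero vectors. So

$$
I_n:=I(X'_b;X'_c)=\ln\frac{2^n-1}{2^{n-1}}<\ln2 .
$$

I evaluate $J$ by the standard rectangle argument (compare [20]). Let $V$ make the pair conditionally independent. Given any value of $V$, the support of the pair is a product $G\times H$ on which $y\cdot z=1$.

Let $k$ be the dimension of the span of $G$. The set $G$ lies in an affine hyperplane of its span, so $|G|\le2^{k-1}$. The set $H$ lies in a coset of the orthogonal complement of that span, so $|H|\le2^{n-k}$. Hence $S(X'_b,X'_c|V)\le(n-1)\ln2$, and

$$
I(X'_b,X'_c;V)\ge\ln(2^n-1).
$$

The choice $V=X'_b$ gives equality. By (b), $\Lambda=\ln(2^n-1)$.

For the second task, take independent finite variables $V_0,V_1,V_2$ with $S(V_0)=I_n$ and $S(V_1)=S(V_2)=(n-1)\ln2$. Put $X'_b=(V_0,V_1)$ and $X'_c=(V_0,V_2)$. The entropies of $X'_b$, of $X'_c$ and of the pair agree with those of the first task, and all other variables are constant in both. Choosing $V=V_0$ in (13) gives $\Lambda\le I_n<\ln2$. ∎
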